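# Logarithmic VC entropy of polynomial kernel machines on structured data

Claude

*Autonomous unpublished manuscript*

**Abstract.** If training inputs come in groups that must share a label, the Vapnik–Chervonenkis (VC) entropy of a linear classifier eventually decreases with the sample size $p$. This suggests that the classic bounds for kernel machines, which grow as $d\log p$ for $d$ features, might be improved in the same way. We determine how far this is possible for polynomial kernels. The groups are randomly rotated multiplets of $k$ linearly independent unit vectors in the input space $\mathbb R^n$, with $2\le k<n$, and $p\to\infty$ at fixed $n$. The entropy tends to $-\infty$ for homogeneous kernels of odd degree. For every other polynomial kernel of degree $D\ge2$ there is no satisfiability transition, and the entropy is asymptotic to $\beta\log p$ with $\beta$ rational. For the homogeneous quadratic kernel, $\beta=\lfloor (n-1)/k\rfloor$. For fixed $D\ge4$ and $k$, and large $n$, $\beta$ lies between constant multiples of $n^{D-1}$ and $n^{D-1}\log n$, whereas unstructured data give a coefficient of order $n^D$. In this regime data structure lowers the effective degree of the kernel by one, and no further.

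## I. Introduction

Counting the classifications that a machine can express is among the oldest problems in the theory of learning. Cover solved it for kernel machines acting on points in general position [1]: with $d$ features, the number of dichotomies of $p$ points grows as $p^{d-1}$. Gardner recast the associated capacity problem in the language of disordered systems [2]. Both approaches have since been extended to inputs that are extended objects [3,4], and Cover's counting has also been adapted to low-dimensional data [5].

Pastore, Rotondo, Erba and Gherardi [6] (see also [7]) applied these ideas to the VC entropy. They grouped the inputs into multiplets and counted the *admissible* dichotomies, those that split no multiplet. Their average number decays exponentially at large $p$, and the decay is accompanied by a satisfiability transition, later studied by replica symmetry breaking [8]. The authors proposed the effect as a route to stronger bounds for kernel machines, and expected it to be widespread.

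Their computation concerns linear separators. It carries over to a kernel if the multiplets are isotropic in feature space. If the multiplets are instead drawn in input space, their images lie on a variety of dimension at most $n-1$, and the count is a different problem. We study it for polynomial kernels, which include the quadratic example of [6].

Existing tools leave a wide gap. Squares of polynomials can isolate about $n^{D/2}$ points, a form of neighborliness of the Veronese embedding [9]. In the other direction, we shall see that only very unbalanced dichotomies survive, and the Clarkson–Shor bound [10] limits their number to about $p^{d/2}$, with $d$ of order $n^D$. We show that, for $D\ge4$, the exponent is of order $n^{D-1}$ up to a factor $\log n$.

The lower bound rests on nonnegative polynomials with many movable zeros. It uses Hilbert's device of perturbing a sum of squares by forms that are singular at its zeros [11,12], applied to a combinatorial design. The upper bound rests on a recurrence in the dimension: to find where a polynomial is large along a subspace, it is enough to know its derivatives along that subspace.

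Section II defines the model, states the results, and reduces the count to a geometric probability. Section III solves the quadratic case. The lower and upper bounds for higher degree occupy Secs. IV and V. Two appendices contain the tools from real geometry.

## II. Taking the kernel into account

### A. Model of structured data

Let $2\le k<n$, and fix linearly independent unit vectors $e_1,\dots,e_k\in\mathbb R^k$ with overlaps $\rho_{ab}=e_a\cdot e_b$. The data are $p$ multiplets
$$X^\mu=(\xi^\mu_1,\dots,\xi^\mu_k),\qquad \xi^\mu_a=O_\mu e_a,$$
where the $O_\mu:\mathbb R^k\to\mathbb R^n$ are independent, uniformly random linear isometries. This is the simplex ensemble of [6]. We write $\sigma$ for the uniform probability measure on $S^{n-1}$.

Let $P_j$ be the space of real forms of degree $j$ in $n$ variables. The *homogeneous* kernel of degree $D$ has function space $\mathcal F=P_D$. The *inhomogeneous* kernel has all polynomials of degree at most $D$, which on the sphere amounts to $\mathcal F=P_D\oplus|x|P_{D-1}$. In both cases we regard $f\in\mathcal F$ as a positively homogeneous function on $\mathbb R^n$, and put
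$$d=\dim\mathcal F,\qquad R=\dim P_{D-1}=\binom{n+D-2}{D-1}.$$
A kernel is *odd* if it is homogeneous of odd degree. All the other kernels contain the functions that are constant on the sphere.

A set $S\subseteq\{1,\dots,p\}$ is *realizable* if some $f\in\mathcal F$ is positive at all points of the multiplets in $S$ and negative at all points of the others. Let $\mathcal N$ be the number of realizable sets. As in [6], the average number of admissible dichotomies and the VC entropy are
$$C_{n,p}=\mathbb E\,\mathcal N,\qquad \mathcal H_{n,p}=\log C_{n,p}.$$
For unstructured data, Cover's theorem gives $\mathcal H_{n,p}\sim(d-1)\log p$.

Positive constants $c,C,K$ may depend on $n,k,D$ and the overlaps, but never on $p$ or on the small parameters $\epsilon,\delta$ used below.

### B. Growth of the VC entropy

**Theorem 1.** *For an odd kernel, $C_{n,p}\le Ce^{-cp}$. For any other polynomial kernel of degree $D\ge2$, almost surely and for every $p$,*
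$$\mathcal N\ge\binom p{m_0},\qquad m_0=\Big\lfloor\frac{\dim P_{\lfloor D/2\rfloor}-1}{k}\Big\rfloor, \tag{1}$$
*and the limit $\beta=\lim_{p\to\infty}\mathcal H_{n,p}/\log p$ exists and is rational.*

**Theorem 2.** *For the homogeneous quadratic kernel, $\beta=\lfloor(n-1)/k\rfloor$.*

**Theorem 3.** *Consider a polynomial kernel of degree $D\ge4$ that is not odd, and let $q=\lfloor n/D\rfloor$. Then*
$$\Big\lfloor\frac{q^D}{kn}\Big\rfloor-(q+1)^{D-2}\;\le\;\beta\;\le\;2R\log_2(2n). \tag{2}$$
*In particular, as $n\to\infty$ at fixed $D$ and $k$,*
$$(1-o(1))\frac{n^{D-1}}{kD^D}\le\beta\le(2+o(1))\frac{n^{D-1}\log_2n}{(D-1)!}.$$

These bounds also describe typical samples. The lower bounds on $\log\mathcal N/\log p$ will be proved almost surely, and the upper bounds hold with probability tending to one by Markov's inequality.

The proof of (1) is immediate. Any $m_0$ multiplets lie in the zero set of a nonzero form $g\in P_{\lfloor D/2\rfloor}$, chosen as a function of those multiplets. Almost surely $g$ vanishes at no other data point. For small $\eta>0$, the function $\eta-g^2$ then realizes the chosen set.

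### C. Only unbalanced dichotomies survive

Let $\Pi_m(\epsilon)$ be the probability that there is an $f\in\mathcal F$ with $\sigma(f>0)\le\epsilon$ that is positive at all points of $m$ independent multiplets. We set $\Pi_0=1$.

**Lemma 1.** *If the kernel is not odd, then for large $p$*
$$\frac12\max_{m\le d}\binom pm\Pi_m\Big(\frac1{2kp}\Big)\le C_{n,p}\le1+2\sum_{m=0}^dp^m\,\Pi_m\Big(\frac{K\log p}{p}\Big). \tag{3}$$

*Proof.* For the left inequality, fix $m$ multiplets and a function $f\neq0$ as in the definition of $\Pi_m$. Its zero set is null, so with probability at least $1/2$ it is negative at all the remaining points.

For the right inequality we first bound the probability of splitting a multiplet. Put $\rho=\rho_{12}$. Averaging over $\xi_2$ given $\xi_1$ multiplies spherical harmonics of degree $l$ by $\mathbb E(\rho+i\sqrt{1-\rho^2}\,t)^l$, where $t$ is a coordinate of a uniform point of $S^{n-2}$. This is Laplace's formula for Gegenbauer polynomials. For $l\ge1$ the modulus of this factor is at most
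$$\gamma=\mathbb E\big(\rho^2+(1-\rho^2)t^2\big)^{1/2}<1.$$
Hence, for every measurable $A$,
$$\Pr(\xi_1\in A,\ \xi_2\notin A)\ge(1-\gamma)\,\sigma(A)\,(1-\sigma(A)). \tag{4}$$

The sets $\{f>0\}$ have VC dimension at most $d$. By Sauer's lemma, $\mathcal N\le(p+1)^d$, and the events $\{f(\xi_1)>0\ge f(\xi_2)\}$ have at most $(4p+1)^d$ traces on $2p$ multiplets. The $\epsilon$-net theorem [13] therefore gives the following. For $p\ge8/\eta$, except with probability
$$2(4p+1)^d\,2^{-\eta p/2}, \tag{5}$$
each of these events that has probability at least $\eta$ occurs in the sample.

Take $\eta$ to be a large multiple of $(\log p)/p$. The exceptional samples then contribute at most $1$ to $C_{n,p}$. On the other samples, (4) shows that every realizing $f$ has $\sigma(f>0)\le\epsilon$ or $\sigma(f<0)\le\epsilon$, where $\epsilon=K(\log p)/p$. Thus $\mathcal N\le2|\mathcal S|$, where $\mathcal S$ is the family of sets realized with $\sigma(f>0)\le\epsilon$.

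By Pajor's lemma [14], a finite family of sets shatters at least as many sets as it has members. A set shattered by $\mathcal S$ has at most $d$ elements and is contained in a member of $\mathcal S$. The expected number of such sets of size $m$ is at most $p^m\Pi_m(\epsilon)$. ∎

For an odd kernel, every $f\ne0$ has $\sigma(f>0)=1/2$. Equations (4) and (5), with $\eta=(1-\gamma)/4$, then give $C_{n,p}\le Ce^{-cp}$.

For the other kernels, Appendix B shows that $\Pi_m(\epsilon)=\epsilon^{a_m+o(1)}$ as $\epsilon\to0$, with $a_m$ rational or $+\infty$. Lemma 1 yields
$$\beta=\max_{0\le m\le d}(m-a_m), \tag{6}$$
which completes the proof of Theorem 1.

## III. The quadratic kernel

For $\mathcal F=P_2$ we have $m_0=\lfloor(n-1)/k\rfloor$, and (1) gives $\beta\ge m_0$. The converse follows from the fact that a small positive region of a quadratic form fits in a box of comparable volume.

Suppose that $0<\sigma(f>0)\le\epsilon$. Rotate and rescale so that $f=\sum_i\lambda_ix_i^2$, with largest eigenvalue $\lambda_1=1$. Put $\ell_i=\min(1,|\lambda_i|^{-1/2})$. A unit vector with $f>0$ satisfies $\sum_{\lambda_i<0}|\lambda_i|x_i^2<1$, and so $|x_i|\le\ell_i$ for all $i$. Conversely, a unit vector with $|x_i|\le\ell_i/(2\sqrt n)$ for all $i\ge2$ has $f\ge\frac34-\frac14>0$. It follows that $\prod_i\ell_i\le C\epsilon$.

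If $m\le d$ multiplets lie in $\{f>0\}$, Hadamard's inequality gives
$$\det\Big(\sum_{\mu,a}\xi_a^\mu\,\xi_a^{\mu\top}\Big)\le(km)^n\prod_i\ell_i^2\le C\epsilon^2 .$$
Since the $e_a$ form a basis, this implies $\det\sum_\mu O_\mu O_\mu^\top\le C\epsilon^2$.

Let $km\ge n$. Realize $O_\mu$ through the polar decomposition $G_\mu=O_\mu(G_\mu^\top G_\mu)^{1/2}$ of an $n\times k$ standard Gaussian matrix. The event $\max_\mu\|G_\mu\|\le1$ has positive probability and is independent of the $O_\mu$. On this event,
$$W=\sum_\mu G_\mu G_\mu^\top\preceq\sum_\mu O_\mu O_\mu^\top .$$
Therefore $\Pi_m(\epsilon)\le C\Pr(\det W\le C\epsilon^2)$.

The Wishart determinant is distributed as a product of independent $\chi^2$ variables with $km,\dots,km-n+1$ degrees of freedom. So $\mathbb E(\det W)^{-t/2}$ is finite for $t<km-n+1$, and Markov's inequality gives $a_m\ge km-n+1$. For $m=m_0+j$ with $j\ge1$, this is at least $j$. Equation (6) now gives $\beta\le m_0$, proving Theorem 2.

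## IV. Algebraic approach: the lower bound

In higher degree, squares are far from optimal. We construct a nonnegative quartic with order $n^{D-1}$ zeros and show that, in degree $D$, these zeros can be moved independently. We then move them onto multiplets.

### A. A design of zeros

Split the $n$ coordinates into $D$ blocks, each of size $q$ or $q+1$. Write $x_{r,i}$ for coordinate $i=0,1,\dots$ of block $r$. A *word* $T=(T_1,\dots,T_D)$ selects one coordinate in each block. Let $z_T$ be the vector with entries $1$ at the selected coordinates and $0$ elsewhere.

The sum $\sum_rT_r$ takes at most $n$ values. Hence for some integer $\tau$ the set
$$Z=\Big\{z_T:\ \sum_rT_r=\tau\Big\}$$
has at least $q^D/n$ elements. We identify words with their vectors. Any $D-1$ letters of a word in $Z$ determine the remaining letter.

With $s_r=\sum_ix_{r,i}$, define
$$Q(x)=\sum_r\sum_{i<i'}x_{r,i}^2x_{r,i'}^2+|x|^2\Big[\sum_{r\ge2}(s_r-s_1)^2+\Big(\sum_{r,i}i\,x_{r,i}-\tau s_1\Big)^2\Big].$$
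This quartic is nonnegative. At a nonzero zero of $Q$, each block has exactly one nonzero entry, these entries are equal, and their positions sum to $\tau$. So $Q$ vanishes exactly on the lines through $Z$.

At $z_T\in Z$, the quadratic part of $Q(z_T+v)$ is at least
$$\sum_r\sum_{i\ne T_r}v_{r,i}^2+\sum_{r\ge2}\big(s_r(v)-s_1(v)\big)^2 .$$
This vanishes only for $v\in\mathbb Rz_T$. Thus the Hessian of $Q$ at $z_T$ is positive definite on $z_T^\perp$.

### B. Independence of the gradient conditions

**Lemma 2.** *The linear map $g\mapsto(\nabla g(z))_{z\in Z}$ from $P_D$ to $(\mathbb R^n)^Z$ is onto.*

*Proof.* Call the derivatives $\partial_{r,T_r}$ at $z_T$ *inner*, and the other derivatives at $z_T$ *outer*.

We first prescribe the inner derivatives. For $T\in Z$, consider the $D$ monomials
$$\mathsf m_T=\prod_rx_{r,T_r},\qquad \mathsf m_T\,\frac{x_{1,T_1}}{x_{r,T_r}}\quad(2\le r\le D).$$
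Each involves at least $D-1$ letters of $T$. At any other point of $Z$, each therefore contains a vanishing variable, and its inner derivatives there are zero. At $z_T$ the inner gradients are the exponent vectors of these monomials, which span $\mathbb R^D$. So all inner derivatives can be prescribed.

It remains to adjust the outer derivatives without changing the inner ones. Fix a block $r$ and letters $i\ne i'$, and let $Z'=\{T\in Z:T_r\in\{i,i'\}\}$. Consider $x_{r,i}x_{r,i'}\mathsf n$, where $\mathsf n$ is a monomial of degree $D-2$ in the other blocks. Its gradient vanishes on $Z\setminus Z'$. At $T\in Z'$ it has at most one nonzero component. This is the outer derivative along whichever of $x_{r,i},x_{r,i'}$ vanishes at $z_T$, and it equals $\mathsf n(z_T)$.

Every outer derivative belongs to exactly one choice of $r$ and $\{i,i'\}$. It is therefore enough to prove that the functions $T\mapsto\mathsf n(z_T)$ span $\mathbb R^{Z'}$.

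Suppose that $\psi\in\mathbb R^{Z'}$ is orthogonal to all of them and that $\psi(T)\ne0$. For a position $r'\ne r$, take $\mathsf n=\prod_{r''\ne r,r'}x_{r'',T_{r''}}$. Apart from $T$, only one word of $Z'$ can have $\mathsf n\neq0$. It is obtained by switching $i$ and $i'$ at position $r$ and compensating at position $r'$. That word must therefore belong to $Z'$ and to the support of $\psi$.

Apply this move at $r'$, and then again at a third position. The letter $T_r$ is restored, while $T_{r'}$ is shifted by a nonzero amount that depends only on $T_r$. Repeating the pair of moves gives infinitely many words in $Z'$, a contradiction. ∎

### C. Deforming the design into multiplets

Let $m$ be the left side of (2). We may assume $m\ge1$.

**Lemma 3.** *There are disjoint nonempty open sets $\Omega_1,\dots,\Omega_m$ of multiplets with the following property. Whenever $X^\mu\in\Omega_\mu$ for all $\mu$, some nonnegative function in $\mathcal F$ vanishes at the $km$ points of these multiplets, and has no other zeros on the sphere except possibly their antipodes.*

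*Proof.* **Placing the multiplets.** Each letter is the first letter of at most $(q+1)^{D-2}$ words of $Z$, and $|Z|\ge k[m+(q+1)^{D-2}]$. We can thus partition the letters of block 1 greedily into $k$ classes, so that at least $m$ words begin with a letter of each class. Select distinct words $z_a^1,\dots,z_a^m$ from class $a$, for each $a$.

Define the surjection $\Lambda:\mathbb R^n\to\mathbb R^k$ by
$$\Lambda x=\sum_a\Big(\sum_{i\in\text{class }a}x_{1,i}\Big)e_a .$$
It maps every word of class $a$ to $e_a$. Choose a linear map $\Gamma:\mathbb R^n\to\mathbb R^{n-k}$ such that $(\Lambda,\Gamma)$ is invertible, and set $L_\delta x=(\Lambda x,\delta\,\Gamma x)$.

Let $\Gamma_\mu$ be the linear map with $\Gamma_\mu e_a=\Gamma z^\mu_a$ for all $a$. For small $\delta$,
$$v\mapsto\big((I-\delta^2\Gamma_\mu^\top\Gamma_\mu)^{1/2}v,\ \delta\,\Gamma_\mu v\big)$$
is an isometry from $\mathbb R^k$ into $\mathbb R^n$. Its multiplet satisfies $L_\delta^{-1}\xi_a=z_a^\mu+O(\delta^2)$. For a suitable $K$ and small $\delta$, the sets
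$$\Omega_\mu=\{X:\ |L_\delta^{-1}\xi_a-z_a^\mu|<K\delta^2\ \text{for all }a\}$$
are consequently open, nonempty and disjoint. Fix $X^\mu\in\Omega_\mu$ and write $\tilde z_a^\mu=L_\delta^{-1}\xi_a^\mu$.

**Constructing the function.** We work in the variable $x=L_\delta^{-1}\xi$. Put
$$\omega(x)=\begin{cases}|x|^{D-4}&D\text{ even},\\ |L_\delta x|\,|x|^{D-5}&D\text{ odd}.\end{cases}$$
As functions of $\xi$, the elements of $P_D$ and of $\omega P_4$ belong to $\mathcal F$. On the unit sphere, $c\delta\le\omega\le C$. Since $|\Lambda z|=1$ for $z\in Z$, near $\pm Z$ the function $\omega$ is bounded below and has bounded derivatives up to third order, uniformly in $\delta$.

By Lemma 2, choose $g_1\in P_D$ with uniformly bounded coefficients such that $\nabla g_1=\nabla(\omega|x|^4)$ at the selected points and $\nabla g_1=0$ at the other points of $Z$. Let $h=\omega|x|^4-g_1$. Euler's identity gives three facts:

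- $h$ and $\nabla h$ vanish at each selected point;
- $h(\pm z)\ge c$ for each unselected $z\in Z$;
- for odd $D$, $h(-z)=2\omega(z)|z|^4\ge c$ for each selected $z$.

The gradient of $\omega Q+\delta^{3/2}h$ at $\tilde z_a^\mu$ is $O(\delta^2)$. The surjectivity in Lemma 2 persists, with a bounded right inverse, when the points are slightly displaced. So there is $g_2\in P_D$, with coefficients $O(\delta^2)$, such that
$$F=\omega Q+\delta^{3/2}h+g_2$$
has zero gradient at every $\tilde z_a^\mu$. By Euler's identity, $F$ also vanishes there.

**Checking positivity.** Fix small disjoint conical neighborhoods of the rays through $\pm Z$, independent of $\delta$. Then take $\delta$ small.

On the part of the unit sphere outside these neighborhoods, $F\ge c\delta-C\delta^{3/2}>0$. In the neighborhoods where $h$ is bounded below, we have $F\ge c\delta^{3/2}-C\delta^2>0$ on the unit sphere.

Near a selected point $z$, restrict $F$ to the hyperplane $z+z^\perp$. The Hessian of $\omega Q$ is uniformly positive definite there, so $F$ is strictly convex. It vanishes together with its gradient on the ray through $\tilde z$, and is therefore positive off that ray. For even $D$, the neighborhood of $-z$ is covered by the evenness of $F$.

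The required function is $F\circ L_\delta^{-1}$. ∎

Choose one sample multiplet from each $\Omega_\mu$. Almost surely no other data point equals one of their points or antipodes. Subtracting the function of Lemma 3 from a small positive constant then realizes exactly the chosen set.

Each $\Omega_\mu$ has positive probability, so $C_{n,p}\ge c\binom pm$. By the law of large numbers, also $\mathcal N\ge cp^m$ for all large $p$, almost surely. This proves the lower bound in (2).

## V. Geometric approach: the upper bound

### A. Two volume estimates

*Definable* will mean definable in the o-minimal structure $\mathbb R_{\rm an,exp}$, which contains all semialgebraic sets [15]. We use the standard facts that definable sets have null boundary, and that the finite members of a definable family have bounded cardinality.

We also use a theorem of Comte, Lion and Rolin [16]. The $j$-dimensional volume of the members of a bounded semialgebraic family, each of dimension at most $j$, is a polynomial in globally subanalytic functions of the parameters and their logarithms. In particular it is definable.

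The next two lemmas are proved in Appendix A. In both, $0<\delta\le1$, and $C$ is uniform when the sets depend definably on additional parameters.

**Lemma 4.** *Let $(Y_\theta)_{\theta\in\mathbb R^r}$ be a definable family of subsets of $[-1,1]^N$. If the $\delta$-neighborhood of every $Y_\theta$ has volume at most $w$, then $\bigcup_\theta Y_\theta$ has volume at most $C\delta^{-r}w$.*

**Lemma 5.** *Let $V$ be a Euclidean space of dimension $b>j\ge0$, and let $J$ be a positive integer. There are $j$-dimensional subspaces $U_1,\dots,U_J\subset V$ with the following property. Suppose each of the definable sets $E_0,\dots,E_{b^2}\subseteq V$ is a union of cosets of some $U_t$, with a different index $t$ for each set. Then*
$$\operatorname{vol}_b\{x:\ |x|\le2,\ \operatorname{dist}(x,\partial E_s)\le2\delta\text{ for all }s\}\le C\delta^{j+1}.$$

### B. A recurrence in the dimension

Let $B$ be the closed unit ball of $\mathbb R^n$. For a subspace $V$ of dimension $b$ and a point $x\in B$, define
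$$\pi_V(f,x)=\operatorname{vol}_b\{y\in B\cap(x+V):\ f(y)\ge f(x)\},$$
where $\operatorname{vol}_0$ is counting measure. This quantity is small when $x$ is among the highest points of $f$ in its coset.

Adding to $f$ a form whose derivatives along $V$ vanish does not change $\pi_V$. Such forms have codimension at most $bR$ in $P_D$. In computing $\pi_V$ we may therefore restrict $f$ to a subspace $\mathcal F_V\subseteq\mathcal F$ with
$$\dim\mathcal F_V\le(b+1)R. \tag{7}$$

Let $\nu(b)$ be the number of binary digits of $b$, with $\nu(0)=0$. The symbol $\lesssim$ hides a factor $C\log^C(1/\epsilon)$, where $C$ may also depend on $V$ and on the number $M$ below.

**Proposition 1.** *Fix $V$ and $M$. For $0<\epsilon<1/3$, cosets $H_1,\dots,H_M$ of $V$, and numbers $w_i\ge\epsilon$, let*
$$\mathcal T=\Big\{(x_i)\in\prod_i(B\cap H_i):\ \exists f\in\mathcal F\text{ with }\pi_V(f,x_i)\le w_i\text{ for all }i\Big\}.$$
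*Then, uniformly in the cosets and in the $w_i$,*
$$\operatorname{vol}_{bM}(\mathcal T)\lesssim\epsilon^{-2R\nu(b)}\prod_iw_i .$$

*Proof.* We use induction on $b$, for all $M$. If $b=0$, then $\mathcal T$ has at most one point, and it is empty unless all $w_i\ge1$.

For $b\ge1$, put
$$j=\lfloor b/2\rfloor,\qquad\delta=\epsilon^{1/(j+1)},\qquad J=Mb^2+1,$$
and take $U_1,\dots,U_J\subset V$ from Lemma 5. We identify each $H_i$ with $V$ by orthogonal projection.

**Level sets.** For $f\in\mathcal F_V$, let
$$A_i=\{x\in B\cap H_i:\ \pi_V(f,x)\le w_i\}.$$
This is a nested union of superlevel sets of $f$, each of volume at most $w_i$. Hence $\operatorname{vol}_bA_i\le w_i$. Moreover, $A_i$ is itself a strict or non-strict superlevel set in $B\cap H_i$, at a level that depends definably on the parameters.

Let $u$ range over the values $\epsilon,2\epsilon,4\epsilon,\dots$ not exceeding $6$. Unit balls of every dimension have volume less than $6$, and there are $O(\log(1/\epsilon))$ such values. Define
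$$E_{i,t,u}=\{x\in H_i:\ \operatorname{vol}_j(A_i\cap(x+U_t))\ge u\}.$$
This is a cylinder along $U_t$, and by Fubini's theorem its base has volume at most $w_i/u$. By [16], it is definable in $f,H_i,w_i,u$.

**Labelling a tuple.** Take $(x_i)\in\mathcal T$ with witness $f\in\mathcal F_V$. Call $t$ *unsafe* for $i$ if $x_i$ is within $\delta$ of $\partial E_{i,t,u}$ for some $u$, the boundary being taken in $H_i$. Call $i$ *exceptional* if it has more than $b^2$ unsafe indices.

For each exceptional $i$, record $b^2+1$ unsafe indices and a corresponding value of $u$ for each. Let $I$ be the set of non-exceptional $i$. Since $J>Mb^2$, some index $t$ is safe for all $i\in I$. Record one such $t$.

For $i\in I$, put $v_i=\operatorname{vol}_j(A_i\cap(x_i+U_t))$. Record whether $v_i<\epsilon$. If so, set $u_i=\epsilon$. Otherwise record the value $u_i$ with $u_i\le v_i<2u_i$. Since $A_i$ is a superlevel set containing $x_i$, in either case
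$$\pi_{U_t}(f,x_i)\le v_i\le2u_i. \tag{8}$$

The number of possible records is $\lesssim1$. It suffices to bound the volume of the tuples with one fixed record.

**The coarse coordinates.** For exceptional $i$, put $\bar x_i=x_i$. For $i\in I$, let $\bar x_i$ be the projection of $x_i$ on the orthogonal complement of $U_t$ in $V$. Each $\bar x_i$ belongs to a definable set $Y_i(f)$, as follows.

- If $i$ is exceptional, $Y_i(f)$ consists of the points of $B\cap H_i$ within $\delta$ of all the recorded boundaries. By Lemma 5, its $\delta$-neighborhood has volume at most $C\delta^{j+1}=C\epsilon\le Cw_i$.
- If $i\in I$ and $v_i\ge\epsilon$, $Y_i(f)$ consists of the points of the base of $E_{i,t,u_i}$ at distance more than $\delta$ from its boundary. Its $\delta$-neighborhood lies in the base, and so has volume at most $w_i/u_i$.
- If $i\in I$ and $v_i<\epsilon$, $Y_i(f)$ is the whole unit ball of the complement. Its $\delta$-neighborhood has volume at most $C\le Cw_i/u_i$.

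Apply Lemma 4 to the products $\prod_iY_i(f)$, with parameter $f\in\mathcal F_V$. By (7) and the inequality $b+1\le2(j+1)$, the factor $\delta^{-r}$ is at most $\epsilon^{-2R}$. The possible vectors $(\bar x_1,\dots,\bar x_M)$ therefore fill a volume of at most
$$C\epsilon^{-2R}\prod_{i\notin I}w_i\prod_{i\in I}\frac{w_i}{u_i}. \tag{9}$$

**The remaining coordinates.** Once these vectors are fixed, the points $x_i$ with $i\in I$ lie in fixed cosets of $U_t$ and satisfy (8). By induction, they fill a volume
$$\lesssim\epsilon^{-2R\nu(j)}\prod_{i\in I}2u_i .$$
Multiply this by (9), using Fubini's theorem. Since $\nu(b)=\nu(j)+1$, the claim follows. ∎

### C. Bound on the entropy

Take $m\le d$ independent multiplets. Multiply the first point of each by an independent random radius, so that the resulting points $x_1,\dots,x_m$ are independent and uniform in $B$. If the multiplets lie in a set $\{f>0\}$ of measure at most $\epsilon$, homogeneity gives $\pi_{\mathbb R^n}(f,x_i)\le6\epsilon$ for all $i$. Proposition 1 then yields
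$$\Pi_m(\epsilon)\lesssim\epsilon^{\,m-2R\nu(n)} .$$
By (6),
$$\beta\le2R\nu(n)\le2R\log_2(2n).$$
This completes the proof of Theorem 3. The argument for the upper bound also applies when $D=2$ or $3$.

## VI. Discussion

Among polynomial kernels acting on multiplets in input space, the exponential decay found in [6] holds exactly for the odd ones. Any other kernel can afford dichotomies with a very small minority class. For $D\ge2$ these are numerous enough to restore logarithmic growth of the entropy, and by (1) they exist at every load.

Data structure still gives a rigorous improvement over Cover's count. At fixed $D\ge4$ and $k$, and large $n$, the coefficient of $\log p$ drops by a factor of order at least $n/\log n$ and at most $n$. For the homogeneous quadratic kernel it drops from $n(n+1)/2-1$ to exactly $\lfloor(n-1)/k\rfloor$.

Some questions are not settled here. The two sides of (2) differ by a factor of order $\log n$. Each zero of a nonnegative form imposes $n$ linear conditions, and for generic points and $D\ge4$ these are independent up to the dimension count, with few exceptions [19]. This suggests $\beta\sim d/(kn)$, which we have not proved. The construction of Sec. IV starts from a quartic, so it does not cover the inhomogeneous cubic kernel. Finally, our constants depend on $n$. Theorems 2 and 3 concern large samples at fixed dimension, and do not give the entropy in the thermodynamic limit at fixed $p/d$.

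## Appendix A: Proofs of the volume estimates

*Proof of Lemma 4.* We use the cellular form of the Yomdin–Gromov lemma [17]. It states that a definable subset of an open unit cube is the union of the images of finitely many $C^1$ maps with bounded derivatives. Each map is defined on a product of open unit intervals and points. Its $i$th component depends only on the first $i$ variables, and is strictly increasing in the $i$th variable.

Let $a$ denote the additional parameters. Map $a$ and $\theta$ into open unit cubes by semialgebraic homeomorphisms, and rescale $x$ affinely. Apply the result to $\{(a,\theta,x):x\in Y_{a,\theta}\}$. Each chart has the form
$$(s^0,s,t)\mapsto\big(a(s^0),\ \theta(s^0,s),\ x(s^0,s,t)\big),$$
with $a(\cdot)$ injective. Fixing $a$ thus fixes $s^0$.

Take a $c\delta$-net of at most $C\delta^{-r}$ values of $s$. If $s'$ is the net point nearest to $s$, then $x(s^0,s,t)$ is within $\delta$ of $x(s^0,s',t)\in Y_{a,\theta(s^0,s')}$. The union is therefore covered by the $\delta$-neighborhoods of at most $C\delta^{-r}$ members of the family. ∎

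*Proof of Lemma 5.* We use the Wronskian construction of subspace designs [18]. Identify $V$ linearly with the real univariate polynomials of degree less than $b$. For $t=1,\dots,J$, define $U_t$ by letting $U_t^\perp$ consist of the polynomials with a zero of order at least $j$ at $t$.

Any $b^2+1$ unit vectors taken from spaces $U_t^\perp$ with distinct indices span a space of dimension at least $j+1$. This is trivial for $j=0$. For $j\ge1$, suppose that they lay in a $j$-dimensional space. Its Wronskian is a nonzero polynomial of degree less than $b^2$, yet it would vanish at all $b^2+1$ indices. By compactness, the matrix formed by such vectors always has a minor of order $j+1$ and modulus at least $c$.

The functions $d_s=\operatorname{dist}(\cdot,\partial E_s)$ are Lipschitz and definable; we may assume that no boundary is empty. Almost everywhere, each $d_s$ has a unit gradient orthogonal to the corresponding $U_t$. So, up to a null set, the set in the lemma is covered by boundedly many definable pieces, on each of which a fixed minor of the gradients has modulus at least $c$.

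On such a piece, consider the map to $\mathbb R^b$ given by the corresponding $j+1$ functions $d_s$ and the complementary $b-j-1$ coordinates. Its Jacobian has modulus at least $c$. Its fibers are discrete and definable, so their cardinality is uniformly bounded. Its image lies in a box of volume $C\delta^{j+1}$. The area formula gives the claim. ∎

## Appendix B: Existence of the exponent

We replace volume by a semialgebraic approximation. For semialgebraic $A\subseteq[-1,1]^n$ and $w\in(0,2]^n$, put $A^{(0)}=A$. Let $A^{(j)}$ be the set of $(x_{j+1},\dots,x_n)$ over which the fiber of $A^{(j-1)}$ in the variable $x_j$ has length at least $w_j$. Define
$$v^*(A)=\sup\{w_1\cdots w_n:\ A^{(n)}\ne\emptyset\},$$
with $\sup\emptyset=0$. Lengths of one-dimensional fibers are semialgebraic functions, so $v^*$ is semialgebraic on every semialgebraic family.

Fubini's theorem gives $v^*(A)\le\operatorname{vol}A$. Conversely, suppose $A^{(j-1)}$ has volume $v>0$. Fibers shorter than $2^{-n-1}v$ carry at most half of it, and the other lengths fall into $O(\log(C/v))$ dyadic classes. Hence some $w_j$ satisfies
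$$w_j\operatorname{vol}A^{(j)}\ge \frac{cv}{\log(C/v)}.$$
Iterating,
$$v^*(A)\ge\frac{c\operatorname{vol}A}{\log^n(C/\operatorname{vol}A)} .$$

Define $\Pi_m^*(\epsilon)$ in the same way as $\Pi_m(\epsilon)$, but with the condition $v^*(B\cap\{f>0\})\le\epsilon$. For every $\eta>0$ and all small $\epsilon$,
$$\Pi_m^*(\epsilon^{1+\eta})\le\Pi_m(\epsilon)\le\Pi_m^*(C\epsilon).$$

The quantity $\Pi_m^*(\epsilon)$ is the normalized volume of a semialgebraic family of subsets of a product of Stiefel manifolds. By [16], it is a polynomial in globally subanalytic functions of $\epsilon$ and their logarithms. These functions have Puiseux expansions at $0$. Thus $\Pi_m^*$ either vanishes near $0$, or is asymptotic to $c\,\epsilon^{a_m}|\log\epsilon|^l$ with $a_m$ rational and $l$ an integer. It follows that $\Pi_m(\epsilon)=\epsilon^{a_m+o(1)}$, with $a_m=+\infty$ in the first case.
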